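# A short proof of the existence theorem for strong vector set-valued equilibrium problems in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

G. Wang characterized the strong vector set-valued equilibrium problems of the second type whose solution set is nonempty and bounded. The theorem concerns a mapping with nonempty values that satisfies pseudomonotonicity, convexity and closedness conditions. The constraint set is a closed convex subset of a reflexive Banach space, and its barrier cone has nonempty interior. We give a short, self-contained proof under the same hypotheses. It uses no fixed point theorem, no topological KKM theorem and no calculus of asymptotic cones. Only textbook facts on weak compactness and the uniform boundedness principle are quoted.

**MSC:** 49K30; 90C29

**Keywords:** strong vector set-valued equilibrium problems; nonemptiness and boundedness; asymptotic cone; elementary proof

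## 1 Introduction

Consider a nonempty closed convex set $K$ in a real reflexive Banach space $X$. For a real function $F$ on $K\times K$, the equilibrium problem [1] asks for a point $\bar x\in K$ with

$$\text{(EP)}\qquad F(\bar x,y)\ge 0,\quad \forall y\in K.$$

Suppose now that the values of $F$ are nonempty subsets of a real normed space $Y$, ordered by a pointed closed convex cone $C$. The strong vector set-valued equilibrium problem of the second type asks for $\bar x\in K$ with

$$\text{(SSVSEP)}\qquad F(\bar x,y)\cap C\ne\emptyset,\quad \forall y\in K.$$

This formulation remains meaningful when $C$ has no interior points.

Criteria for a nonempty bounded solution set were obtained by Daniilidis and Hadjisavvas [2] for variational inequalities, and by Flores-Bazán [3] and Bianchi and Pini [4] for (EP). Vector problems were treated in [5–7]. For (SSVSEP), Wang [8, Theorem 3.1] assumed that $F$ satisfies pseudomonotonicity, convexity and closedness conditions and that the barrier cone of $K$ has nonempty interior. Under these assumptions, the solution set is nonempty, convex, closed and bounded exactly when the same holds for the dual problem. This is in turn equivalent to a recession condition and to a coercivity condition.

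The proof in [8], which is the only one we know, rests on three outside results:

- Fan's KKM theorem [9], which is equivalent to Brouwer's fixed point theorem;
- the formula for the asymptotic cone of an intersection;
- a proposition of He [10] on weak limits of normalized sequences.

We prove the full theorem without them. The dual constraint sets are convex, so finitely many of them can be shown to meet by minimizing a sum of squared distances. An unbounded sequence is divided by $1+|\langle f,x_n\rangle|$, for a suitable functional $f$, instead of by its norm, and this makes its weak limit visibly nonzero. Finally, we prove the passage from dual to primal solutions in a local form. Existence then follows from one compactness argument on one ball, where [8] uses two nested compactness arguments.

Each of these devices has a history, and our contribution is to combine them into a short complete proof. The intersection lemma goes back to Klee [11], and its proof by minimizing distances is that of Granas and Lassonde [12], who use the maximum of the distances; see also [13, Theorem 1]. The local form of Minty's argument [14] is due to Aussel and Hadjisavvas [15] and Bianchi and Pini [4]. It is combined with truncation by balls for scalar problems in, for example, [16, Section 5]. The estimate behind our normalization is a form of the well-positionedness studied by Adly, Ernst and Théra [17]. The cycle of implications, and the unbounded sequence used in one of them, are taken from [8].

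Section 2 contains the definitions and two lemmas on convex sets. Section 3 proves the theorem and examines its hypotheses. The problem of the first type and the stability results of [8] are not considered here.

## 2 Notations and preliminaries

We keep $X$, $K$, $Y$, $C$ and $F:K\times K\to 2^Y$ as above. In particular, $F$ has nonempty values (see Remark 3.2). The dual space is $X^*$, weak convergence is written $\rightharpoonup$, and $\operatorname{co}$ denotes the convex hull. We put $K_r=\{x\in K:\|x\|\le r\}$.

The dual problem of (SSVSEP) asks for $\bar x\in K$ with

$$\text{(DSSVSEP)}\qquad F(y,\bar x)\cap -C\neq\emptyset,\quad\forall y\in K.$$

The solution sets of the two problems are $S_K$ and $S_K^D$, respectively.

**Definition 2.1** The asymptotic cone and the barrier cone of $K$ are

$$K^\infty=\{d\in X:\ x_n/s_n\rightharpoonup d\text{ for some }x_n\in K,\ s_n\to+\infty\},$$

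$$\operatorname{barr}(K)=\Big\{f\in X^*:\ \sup_{x\in K}\langle f,x\rangle<+\infty\Big\}.$$

**Definition 2.2** [8] We call $F$

(i) *type II $C$-pseudomonotone* if, for $x,y\in K$, the relation $F(x,y)\cap C\ne\emptyset$ implies $F(y,x)\cap-C\neq\emptyset$;

(ii) *strongly type II $C$-diagonally quasi-convex in the first argument* if, whenever $A\subseteq K$ is finite and $x\in\operatorname{co}A$, some $a\in A$ satisfies $F(a,x)\cap-C\ne\emptyset$;

(iii) *$C$-convex in the second argument* if, for $x,y_1,y_2\in K$ and $t\in(0,1)$,

$$tF(x,y_1)+(1-t)F(x,y_2)\subseteq F(x,ty_1+(1-t)y_2)+C.$$

We quote only the following facts [18, Chapters 2 and 3].

- **(F1)** A closed convex subset of $X$ is weakly closed. If it is also bounded, it is weakly compact.
- **(F2)** Every bounded sequence in $X$ has a weakly convergent subsequence.
- **(F3)** A sequence $\{u_n\}\subseteq X$ is bounded if $\sup_n\langle g,u_n\rangle<+\infty$ for every $g\in X^*$.

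The first lemma is standard.

**Lemma 2.1** *Let $M\subseteq X$ be closed and convex. Suppose that $x_n\in M$ for all large $n$, that $s_n\to+\infty$, and that $x_n/s_n\rightharpoonup d$. Then $z+td\in M$ for all $z\in M$ and $t>0$.*

*Proof* The points $(1-t/s_n)z+(t/s_n)x_n$ lie in $M$ for large $n$ and converge weakly to $z+td$. Apply (F1). □

The second is the convex intersection lemma of [11, 12].

**Lemma 2.2** *Let $A\subseteq X$ be finite and nonempty. Let $M(a)$, $a\in A$, be closed convex subsets of $X$ such that $\operatorname{co}B\subseteq\bigcup_{a\in B}M(a)$ for every nonempty $B\subseteq A$. Then some point of $\operatorname{co}A$ belongs to every $M(a)$.*

*Proof* We use induction on $|A|$. The hypothesis gives $a\in M(a)$, which settles the case $|A|=1$. For $|A|>1$, let $x$ minimize the continuous function

$$\varphi(u)=\sum_{a\in A}\operatorname{dist}(u,M(a))^2$$

on the compact set $\operatorname{co}A$. Choose $b\in A$ with $x\in M(b)$. By induction, some $p\in\operatorname{co}A$ lies in $M(a)$ for all $a\neq b$. For $t\in(0,1)$, the point $x_t=(1-t)x+tp$ satisfies

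$$\operatorname{dist}(x_t,M(b))\le t\|p-x\|,\qquad \operatorname{dist}(x_t,M(a))\le(1-t)\operatorname{dist}(x,M(a))\quad(a\ne b),$$

the latter by convexity of $M(a)$. Hence

$$\varphi(x)\le\varphi(x_t)\le(1-t)\varphi(x)+t^2\|p-x\|^2,$$

so $\varphi(x)\le t\|p-x\|^2$. Letting $t\to0$ gives $\varphi(x)=0$, and $x$ lies in each of the closed sets $M(a)$. □

## 3 The nonemptiness and boundedness of the solution set for (SSVSEP)

We now state and prove Theorem 3.1 of [8]. By Lemma 2.1, $y+td\in K$ whenever $y\in K$, $d\in K^\infty$ and $t>0$, so the set $R_2$ below is well defined.

**Theorem 3.1** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and assume $\operatorname{int}(\operatorname{barr}(K))\ne\emptyset$. Let $F:K\times K\to2^Y$ have nonempty values, and assume that*

*(i) $F$ is type II $C$-pseudomonotone, and $F(x,x)\subseteq C\cap-C$ for each $x\in K$;*

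*(ii) $\{x\in K:F(x,y)\cap C\ne\emptyset\}$ is closed for each $y\in K$, and $F$ is strongly type II $C$-diagonally quasi-convex in the first argument;*

*(iii) $\{y\in K:F(x,y)\cap-C\ne\emptyset\}$ is closed for each $x\in K$, and $F$ is $C$-convex in the second argument.*

*Then these four conditions are equivalent:*

*(I) $S_K$ is nonempty, convex, closed and bounded;*

*(II) $S_K^D$ is nonempty, convex, closed and bounded;*

*(III) $R_2:=\{d\in K^\infty:F(y,y+td)\cap-C\ne\emptyset,\ \forall y\in K,\ t>0\}=\{0\}$;*

*(IV) there is a bounded set $D\subseteq K$ such that each $x\in K\setminus D$ satisfies $F(y,x)\cap-C=\emptyset$ for some $y\in D$.*

*Proof* For $y\in K$, put

$$M(y)=\{x\in K:F(y,x)\cap-C\ne\emptyset\}.$$

This set is closed by (iii). It is also convex. Indeed, if $a_j\in F(y,x_j)\cap-C$ for $j=1,2$ and $t\in(0,1)$, then (iii) gives $c\in C$ such that $ta_1+(1-t)a_2-c\in F(y,tx_1+(1-t)x_2)$, and this element lies in $-C$. By (ii),

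$$\operatorname{co}A\subseteq\bigcup_{a\in A}M(a)\quad\text{for every nonempty finite }A\subseteq K. \tag{3.1}$$

In particular $y\in M(y)$, so $0\in R_2$. The set $S_K^D=\bigcap_{y\in K}M(y)$ is closed and convex.

**(I) ⇔ (II).** We claim that, for $x\in K$,

$$x\in M(w)\text{ for all }w\in K\text{ sufficiently near }x\quad\Longrightarrow\quad x\in S_K. \tag{3.2}$$

Fix $y\in K$ and let $w=(1-t)x+ty$ with $t>0$ small. Pick $a\in F(w,x)\cap-C$ and any $b\in F(w,y)$. By (iii) and (i),

$$(1-t)a+tb\in F(w,w)+C\subseteq C.$$

Since $-a\in C$, it follows that $b\in C$. Thus $F(w,y)\cap C\ne\emptyset$. Letting $t\to0$ and using the closedness in (ii), we get $F(x,y)\cap C\neq\emptyset$, which proves (3.2).

Now (3.2) gives $S_K^D\subseteq S_K$, and pseudomonotonicity gives the reverse inclusion. Hence $S_K=S_K^D$.

**(II) ⇒ (III).** Take $x\in S_K^D$ and $d\in R_2$. For each $y\in K$, we have $y+nd\in M(y)$ and $(y+nd)/n\to d$. Lemma 2.1 therefore gives $x+td\in M(y)$ for all $t>0$. So the bounded set $S_K^D$ contains $x+td$ for all $t>0$, which forces $d=0$.

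**(III) ⇒ (IV).** Suppose that (IV) fails. Taking $D=K_n$, we obtain $x_n\in K$ with

$$\|x_n\|>n,\qquad x_n\in M(y)\quad\text{for all }y\in K_n.$$

Fix $f\in\operatorname{int}(\operatorname{barr}(K))$ and put $s_n=1+|\langle f,x_n\rangle|$. Given $g\in X^*$, there are $\varepsilon>0$ and $\beta\ge1$ such that $f+\varepsilon g\le\beta$ on $K$. Then

$$\varepsilon\langle g,x_n\rangle\le\beta+|\langle f,x_n\rangle|\le\beta s_n.$$

By (F3), the sequence $\{x_n/s_n\}$ is bounded, and consequently $s_n\to+\infty$. By (F2), a subsequence converges weakly to some $d\in K^\infty$, and

$$|\langle f,d\rangle|=\lim\frac{s_n-1}{s_n}=1.$$

For each $y\in K$, the set $M(y)$ contains $y$ and all $x_n$ with $n\ge\|y\|$. By Lemma 2.1 it contains $y+td$ for all $t>0$. Thus $0\neq d\in R_2$, and (III) fails.

**(IV) ⇒ (II).** Condition (IV) says that

$$x\in K\ \text{ and }\ x\in M(y)\text{ for all }y\in D\quad\Longrightarrow\quad x\in D. \tag{3.3}$$

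Hence $S_K^D\subseteq D$ is bounded, and it remains to find a solution. Choose $r$ so large that $K_r\ne\emptyset$ and $D$ lies in the open ball of radius $r$ about $0$. The sets $M(y)\cap K_r$, $y\in K_r$, are weakly compact by (F1). Any finitely many of them meet, by (3.1) and Lemma 2.2. So they have a common point $x$.

Since $D\subseteq K_r$, (3.3) gives $x\in D$, and therefore $\|x\|<r$. Every $w\in K$ near $x$ thus belongs to $K_r$, and so $x\in M(w)$. By (3.2), $x\in S_K=S_K^D$. □

**Remark 3.1** The barrier cone was used only in (III) ⇒ (IV). Conditions (I), (II) and (IV) remain equivalent without the assumption on it, as in the scalar results of [2, 4]. Only (II) ⇒ (IV) needs a further argument.

Take $x_0\in S_K^D$, choose $r$ with $\|u\|<r$ for all $u\in S_K^D$, and put $D=K_{r+1}$. Suppose that some $x\in K\setminus D$ lies in $M(y)$ for all $y\in D$. The segment $[x_0,x]$ contains a point $z$ with $\|z\|=r$. By convexity, $z\in M(y)$ for all $y\in D$. Then (3.2) gives $z\in S_K=S_K^D$, contrary to the choice of $r$.

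For condition (III), the assumption on the barrier cone cannot be omitted.

**Example 3.1** Let $K=X=\ell^2$, $Y=\mathbb R$, $C=[0,+\infty)$, and

$$F(x,y)=\{h(y)-h(x)\},\qquad h(x)=\sum_{k\ge1}\frac{(x_k-1)^2}{k^2}.$$

Here $\operatorname{barr}(K)=\{0\}$. The function $h$ is convex and continuous, so (i)–(iii) hold. For $d\ne0$ we have $h(y+td)\to+\infty$ as $t\to+\infty$, so $R_2=\{0\}$. However, $S_K$ is the set of minimizers of $h$. It is empty, because the infimum $0$ is not attained in $\ell^2$.

**Remark 3.2** The convention that $F$ has nonempty values is tacit in [8], and the theorem requires it. Take $K=[0,1]$, $Y=\mathbb R$ and $C=[0,+\infty)$. Put $F(x,y)=\{y-x\}$ for $y\le x$, and $F(x,y)=\emptyset$ for $y>x$. All the other hypotheses hold, but $S_K^D=\{0\}$ and $S_K=\emptyset$.
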